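\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Undecidability of Second-Order KKT Conditions for Multiobjective Linear-Quadratic Control Problems with Sign Constraints: Application to Non-Borel Pareto Fronts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the second-order conditions of Adly and Kien for multiobjective optimal control can be turned into tests of optimality. We consider linear-quadratic problems on $[0,1]$ with constant coefficients, fixed sufficiently large dimensions, and sign constraints on some of the controls. They satisfy the rank and controllability hypotheses of that work, and the strengthened Legendre condition is required on the cone of admissible controls, but not on the whole control space. For integer data, we prove that the second-order necessary condition and local weak Pareto optimality are $\Pi^0_1$-complete, and that local strong Pareto optimality is $\Sigma^0_1$-complete. The strict second-order condition is $\Pi^1_1$-complete, and so is local Pareto optimality when there are at least two objectives. For real data, the last two are not even Borel properties of the coefficients. As an application, every analytic subset of a fixed segment is the Pareto front of a problem of this class with two objectives, and one such problem with integer coefficients has a non-Borel Pareto front.
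\end{abstract}

\section{Introduction}

Consider the multiobjective optimal control problem
\[
{\rm (P)}\qquad
\begin{cases}
J(x,u)=\big(J_1(x,u),\dots,J_k(x,u)\big)\to\min,\qquad u\in L^\infty([0,1],\R^m),\\
\dot x(t)=\varphi(t,x(t),u(t)),\quad g(t,x(t),u(t))\le 0\quad\text{for a.a. }t\in[0,1],\\
x(0)=x_0,\quad h(x(1))\le 0,
\end{cases}
\]
where $x(t)\in\R^n$, the mapping $g$ has $r$ components, and
\[
J_i(x,u)=\ell_i(x(1))+\int_0^1L_i(t,x(t),u(t))\,dt,\qquad i=1,\dots,k.
\]
Inequalities between vectors are understood componentwise.

Adly and Kien \cite{AK} studied (P) under five hypotheses. The data are smooth $(H1)$, the matrix $h'$ is invertible $(H2)$, the matrix $g_ug_u^T$ is uniformly invertible $(H3)$, and the linearized system stays controllable when the linearized mixed constraints are held at zero $(H4)$--$(H5)$. They showed that at a locally weak Pareto solution, every critical direction has a normal multiplier for which the second variation is nonnegative. This is their condition $(iv)$. Their sufficient conditions for a locally strong Pareto solution are the strict positivity $(iv)'$ of the second variation on the critical cone and the uniform positive definiteness $(v)'$ of $\lambda^TL_{uu}$, where $\lambda$ is the vector of weights. For scalar problems with control constraints, no-gap pairs of second-order conditions are given in \cite{BO,Osm}.

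One would like to improve these results in three ways. The first is to replace $(iv)$ and $(iv)'$, which quantify over an infinite-dimensional cone, by effective tests, in the spirit of Jacobi's test for problems without inequalities. The second is to require $(v)'$ only along admissible directions of the control. The third is to characterize locally Pareto solutions, which lie between the weak and the strong ones. In finite dimensions the corresponding questions for quadratic problems are decidable by Tarski's theorem \cite{Tarski}, although they are co-NP-hard \cite{MK}.

We prove lower bounds that obstruct all three improvements. They hold already for the problem
\[
{\rm (LQ)}\qquad
\begin{cases}
J(x,u)\to\min,\qquad u=(w,v)\in L^\infty([0,1],\R^n\times\R^r),\\
\dot x(t)=w(t),\quad v(t)\ge0\quad\text{for a.a. }t\in[0,1],\\
x(0)=0,\quad x(1)\ge(-2,\dots,-2),
\end{cases}
\]
in which $\ell_i$ and $L_i$ are polynomials of degree at most two that do not depend on $t$. We impose the strengthened Legendre condition on the cone of admissible controls:
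\begin{equation}\tag{L}\label{L}
L_{i,uu}(u,u)>0\qquad\text{for all }u\in(\R^n\times\R^r_+)\setminus\{0\},\quad i=1,\dots,k.
\end{equation}
Let $n$ and $r$ be fixed and sufficiently large, and let $\ell_i$ and $L_i$ be quadratic forms with integer coefficients. Theorem \ref{main} gives the exact complexity of the following properties of the zero process.
\begin{center}
\begin{tabular}{ll}
\toprule
Property & Complexity\\
\midrule
condition $(iv)$; locally weak Pareto solution & $\Pi^0_1$-complete\\
locally strong Pareto solution & $\Sigma^0_1$-complete\\
condition $(iv)'$, with equal weights & $\Pi^1_1$-complete\\
locally Pareto solution, for $k\ge2$ & $\Pi^1_1$-complete\\
\bottomrule
\end{tabular}
\end{center}
Here $\Sigma^0_1$ is the class of recursively enumerable sets and $\Pi^0_1$ is the class of their complements. A set is in $\Pi^1_1$ if it is defined by an arithmetical formula preceded by a universal quantifier over sequences of integers. Completeness refers to computable many-one reductions. Thus the first two rows are as hard as the halting problem, and the last two cannot be expressed by any arithmetical formula in the coefficients. Theorem \ref{front} gives counterparts that do not mention computation: the last two properties are not Borel in the coefficients, and the Pareto front of (LQ) need not be a Borel set.

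Undecidable problems are well known in control theory \cite{BT}. They include reachability for discrete-time linear systems with a nonconvex control set and an unbounded horizon \cite{FOPSW}. The work closest to ours concerns systems with piecewise constant derivatives. Asarin, Maler and Pnueli \cite{AMP} simulated Turing machines by such systems. Asarin and Maler \cite{AM} and Bournez \cite{Bournez} used infinitely many steps in finite time to reach the arithmetical and hyperarithmetical hierarchies. We take the idea of shrinking steps from these papers. The use of infinite nondeterministic computations to obtain $\Pi^1_1$-hardness is also classical; see Harel \cite{Harel}. To our knowledge, no undecidability result has been published for second-order conditions with regular constraints on a finite horizon.

The difficulty is that (LQ) has trivial dynamics and a convex feasible set, so that nothing forces a trajectory to follow a computation. The rules can only be encouraged by a fixed quadratic penalty, while the number of steps is unbounded. We show that breaking the rules costs at least a fixed power of the step size, and we construct a quadratic reward that lies below this cost. The $\Pi^1_1$ results use a second effect: chattering controls can approach the value zero without attaining it.

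The results have two limitations. We do not try to make $n$ and $r$ small, and we do not settle whether $(iv)$ is decidable for (LQ) when $L_{i,uu}$ is positive definite on all of $\R^m$.

Section 2 introduces the machines and proves that approximate paths follow their runs. Section 3 contains the complexity results. Section 4 applies the construction to Pareto fronts.

\section{Counter machines and approximate paths}

We write $\N=\{0,1,2,\dots\}$. The Euclidean norm is $|\cdot|$, the maximum norm is $|\cdot|_\infty$, and $\dist$ is the distance in the maximum norm.

\begin{definition}
A \emph{machine} with $d$ registers is a finite directed graph $(\mathcal V,\mathcal E)$ with an initial vertex $p_0$. The graph has no loops, and two vertices are joined by at most one edge, regardless of direction. Each edge $e$ carries a number $\kappa_e\in\{1,\frac12\}$, a vector $\Delta_e\in\mathbb Z^d$, and a set $Z_e\subset\{1,\dots,d\}$ such that $\Delta_{e,i}=0$ for $i\in Z_e$. We call $e$ a \emph{halving edge} if $\kappa_e=\frac12$.

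A \emph{configuration} is a triple $(p,\rho,c)$, where $p\in\mathcal V$, the number $\rho>0$ is the \emph{unit}, and $c\in\rho\N^d$. An edge $e=(p,q)$ allows the step
\[
(p,\rho,c)\longrightarrow(q,\kappa_e\rho,c+\rho\Delta_e)
\]
if $c_i=0$ for all $i\in Z_e$ and $c+\rho\Delta_e\ge0$. The \emph{length} of this step is $\rho$. A \emph{run} is a finite or infinite sequence of consecutive steps. It is \emph{convergent} if it is infinite and has finite total length.
\end{definition}

Along a convergent run the unit tends to zero and the register vector has a limit $c^\infty$. Multiplying all units and registers of a run by a positive number gives another run.

Without halving edges, a machine is a nondeterministic counter program acting on the integers $c_i/\rho$ by increments, decrements and zero tests. Deterministic programs of this kind compute all partial computable functions \cite{Minsky}. The restriction on the graph is harmless, since an edge can be replaced by a path of three edges, of which the last two do nothing. In the machines below, a halving edge has $\Delta_e=0$ and $Z_e=\emptyset$, so it simply doubles all the integers $c_i/\rho$.

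Let $y=(\xi,c)$ denote a point of $\R^{\mathcal V}\times\R^d=\R^D$, and let $\mathbf e_p$ be the basis vectors of $\R^{\mathcal V}$. We identify the configuration $(p,\rho,c)$ with the point $(\rho\mathbf e_p,c)$. For an edge $e=(p,q)$, let $O_e$ be the set of indices of the coordinates $\xi_o$ with $o\notin\{p,q\}$ and $c_i$ with $i\in Z_e$. Put
\[
V_e=(\kappa_e\mathbf e_q-\mathbf e_p,\Delta_e),\qquad
P_e=\{y\in\R^D_+:\ y_i=0\ \text{for }i\in O_e\},\qquad M=\max_e|V_e|_\infty\ge1.
\]
A step of length $\rho$ along $e$ leads from $Y$ to $Y+\rho V_e$, and the segment between these points lies in $P_e$.

\begin{definition}
Let $\delta\ge0$. A \emph{$\delta$-path} is a function
\[
y(t)=y(0)+\int_0^t\sum_{e\in\mathcal E}\mu_e(t')V_e\,dt',\qquad t\in[0,1],
\]
with integrable $\mu_e\ge0$, such that $\dist(y(t),P_e)\le\delta$ for each $e$ and a.a. $t$ with $\mu_e(t)>0$. Its \emph{length} on an interval is the integral of $\sum_e\mu_e$ over that interval.
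\end{definition}

\begin{lemma}\label{shadow}
Every machine has a constant $C_0$ with the following property. Let $y=(\xi,c)$ be a $\delta$-path such that $y(0)$ is a configuration and all coordinates of $\xi(1)$ are at most $\delta$. Then there are a run $Y_j=(p_j,\rho_j,c^j)$ from $y(0)$ with $\nu\le\infty$ steps, and times $0=t_0<t_1<\dots\le1$, such that:

\noindent$(a)$ $|y(t_j)-Y_j|_\infty\le C_0j^2\delta$ for each configuration $Y_j$ of the run;

\noindent$(b)$ the length of $y$ on $[t_j,t_{j+1}]$ is at least $\rho_j/2$ for $j<\nu$;

\noindent$(c)$ if $\nu<\infty$, then $\rho_\nu\le C_0(\nu+1)^2\delta$.
\end{lemma}

\begin{proof}
First we note that, for every $t$,
\begin{equation}\label{two}
\text{all coordinates of $y(t)$ are at least $-\delta$, and at most two coordinates of $\xi(t)$ exceed $\delta$.}
\end{equation}
Indeed, this is a closed condition on $y(t)$. It holds at $t=0$ and at a.a. $t$ with $\dot y(t)\ne0$. On a maximal interval where it failed, $y$ would be constant, which contradicts continuity at the left endpoint.

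Put $K=4M|\mathcal E|+1$ and $C_0=4MK$. We construct the run by induction, so that
\begin{equation}\label{ind}
|\xi_o(t_j)|\le\delta\ \ (o\ne p_j),\qquad
|\xi_{p_j}(t_j)-\rho_j|\le2Kj\delta,\qquad
|c(t_j)-c^j|_\infty\le2MKj^2\delta.
\end{equation}
These estimates hold for $j=0$, and they imply $(a)$. Suppose that they hold for $j$. If $\rho_j\le C_0(j+1)^2\delta$, we stop and put $\nu=j$, which gives $(c)$. Assume now that $\rho_j>C_0(j+1)^2\delta$, and write $p=p_j$. Then $\xi_p(t_j)>K\delta$. Since $\xi_p(1)\le\delta$, there is a first time $t_{j+1}>t_j$ at which $\xi_p=\delta$.

For an edge $f$, let $\tau_f=\int_{t_j}^{t_{j+1}}\mu_f\,dt$. As $\xi_p>\delta$ on $[t_j,t_{j+1})$, we have $\tau_f=0$ unless $p$ is an endpoint of $f$. Hence, on this interval, the coordinate $\xi_o$ of a neighbor $o$ of $p$ is changed only by the unique edge joining $o$ and $p$. If $f=(o,p)$, then $\xi_o$ decreases by $\tau_f$, so $\tau_f\le2\delta$ by \eqref{two} and \eqref{ind}. If $f=(p,o)$ and $\tau_f>4\delta$, then
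\[
\xi_o(t_{j+1})=\xi_o(t_j)+\kappa_f\tau_f>\delta.
\]
Two such edges would violate \eqref{two} shortly before $t_{j+1}$. The edges with $\tau_f\le4\delta$ together move each coordinate by at most $(K-1)\delta$, while $\xi_p$ drops by more than this. So there is exactly one edge $e=(p,q)$ with $\tau_e>4\delta$. The same use of \eqref{two} shows that $|\xi_o(t_{j+1})|\le\delta$ for all $o\ne q$.

The coordinate $\xi_p$ gives $|\tau_e-\xi_p(t_j)|\le K\delta$. Therefore
\[
|\tau_e-\rho_j|\le K(2j+1)\delta\le\rho_j/2,
\]
which proves $(b)$. Put $p_{j+1}=q$, $\rho_{j+1}=\kappa_e\rho_j$ and $c^{j+1}=c^j+\rho_j\Delta_e$. Then
\begin{align*}
|\xi_q(t_{j+1})-\rho_{j+1}|&\le\delta+K(2j+1)\delta\le2K(j+1)\delta,\\
|c(t_{j+1})-c^{j+1}|_\infty&\le2MKj^2\delta+MK(2j+1)\delta+K\delta\le2MK(j+1)^2\delta.
\end{align*}
Thus \eqref{ind} holds for $j+1$.

It remains to check that the step is allowed. Let $i\in Z_e$. Since $\tau_e>0$, we have $|c_i(t)|\le\delta$ at some $t\in[t_j,t_{j+1}]$. The edge $e$ does not change $c_i$, so $|c_i(t_j)|\le K\delta$. Hence $0\le c^j_i\le K\delta+2MKj^2\delta<\rho_j$, and $c_i^j=0$ because it is an integer multiple of $\rho_j$. Likewise, every coordinate of $c^{j+1}$ is an integer multiple of $\rho_j$ and is at least $-\delta-2MK(j+1)^2\delta>-\rho_j$. So $c^{j+1}\ge0$, and the induction is complete.
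\end{proof}

We now construct the machines that we need. Fix a $\Sigma^0_1$-complete set $\mathcal H\subset\N$. By a \emph{transition system} we mean a recursively enumerable set $\mathcal G$ of arrows $N\to N'$ between natural numbers, each with a label $(\beta,\beta')\in\{0,1\}^2$. For a binary sequence we write $[\beta]=\sum_{j\ge1}2^{-j}\beta_j$. In the next lemma, ``on input $N$'' refers to an initial configuration $Y_0$ with vertex $p_0$, unit $1$, and register values computable from $N$.

\begin{lemma}\label{machines}
$(a)$ There is a machine $\mathcal M_1$ such that, on input $N\in\mathcal H$, it has a convergent run, and on input $N\notin\mathcal H$, the unit is constant along every run.

\noindent$(b)$ There are a machine $\mathcal M_2$ and a positive integer $T$ such that, on input $N\in\mathcal H$, the numbers of steps of its runs are bounded, and on input $N\notin\mathcal H$, it has a convergent run of length at most $T(N+1)$.

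\noindent$(c)$ For every transition system $\mathcal G$ there are a machine $\mathcal M(\mathcal G)$, with three distinguished registers $s,\zeta,\zeta'$, and a positive integer $T$ with the following property. If $\mathcal G$ has an infinite path from $N$ with labels $(\beta_j,\beta'_j)_{j\ge1}$, then on input $N$ there is a convergent run of length at most $T(N+1)$ with
\begin{equation}\label{limits}
s^\infty=0,\qquad\zeta^\infty=[\beta],\qquad(\zeta')^\infty=[\beta'].
\end{equation}
Conversely, every convergent run on input $N$ with $s^\infty=0$ satisfies \eqref{limits} for some such path.
\end{lemma}

\begin{proof}
Take a deterministic counter program that stops on input $N\in\mathcal H$ and runs forever on other inputs. We also use the following routine. An integer $i$ in a register can be divided by two, with remainder, in $O(i+1)$ steps: subtract two at a time while counting in an auxiliary register, and then move the count back.

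$(a)$ Attach to the final vertex of the program a directed triangle with one halving edge.

$(b)$ After each instruction of the program, insert a halving edge followed by the division of every register by two. This restores the integers $c_i/\rho$. No edge leaves the final vertex. The machine is deterministic, and it stops if $N\in\mathcal H$. Otherwise, after $j$ instructions the integers are at most $N+j$ and the unit is $2^{-j}$. The total length is then $O\big(\sum_j(N+j+1)2^{-j}\big)=O(N+1)$.

$(c)$ Initially the first register contains $2N_0+1$ with $N_0=N$, the register $s$ contains $1$, and all other registers are empty. The machine works in rounds $j=1,2,\dots$, each with four stages.
\begin{enumerate}
\item Go any number of times around a directed triangle through $p_0$ whose last edge is halving. Then leave $p_0$ by a halving edge. No other stage has a halving edge.
\item Divide the integer in the first register by two as long as it is even. This recovers $2N_{j-1}+1$.
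\item Guess $N_j$, $\beta_j$ and $\beta'_j$. Run a counter program that stops exactly when the arrow $N_{j-1}\to N_j$ with this label belongs to $\mathcal G$. Leave the integer $2N_j+1$ in the first register, empty the auxiliary registers, and record the label in the current vertex.
\item Divide $s$ by two, and add $\beta_j$ and $\beta'_j$ times its new value to $\zeta$ and $\zeta'$, respectively. Return to $p_0$.
\end{enumerate}
Before stage 4 we have $s=2^{1-j}$, and the unit has been halved at least $j$ times. So this division is exact.

A convergent run passes through infinitely many halving edges. If it completes only finitely many rounds, it must stay forever in stage 1 of some round, and then $s^\infty>0$. If it completes all rounds, it traces an infinite path of $\mathcal G$, and \eqref{limits} holds. This proves the converse assertion.

Now let an infinite path be given. Let $\rho^{(j)}$ be the unit after stage 1 of round $j$, with $\rho^{(0)}=1$. By summing geometric series, stages 1 and 2 have length $O\big((2N_{j-1}+1)\rho^{(j-1)}\big)$, however many halvings are made. Stage 4 has length $O(2^{-j})$. Stage 3 takes a number $\nu_j$ of steps that does not depend on the unit. Choose the number of halvings so large that $(\nu_j+2N_j+1)\rho^{(j)}\le2^{-j}$. Then the total length is $O(N+1)$, with a constant that depends only on the machine.
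\end{proof}

\section{Main results}

We recall the three notions of solution used in \cite{AK}.

\begin{definition}
Let $(\bar x,\bar u)$ be feasible, and write $\Delta J=J(x,u)-J(\bar x,\bar u)$. Consider the feasible processes $(x,u)$ in some neighborhood of $(\bar x,\bar u)$ in $C\times L^\infty$. The process $(\bar x,\bar u)$ is a \emph{locally weak Pareto solution} if all of them satisfy $\max_i\Delta J_i\ge0$. It is a \emph{locally Pareto solution} if none of them satisfies $\Delta J\le0$ and $\Delta J\ne0$. It is a \emph{locally strong Pareto solution} if all of them satisfy $\max_i\Delta J_i\ge\gamma_0\|u-\bar u\|_2^2$ for some fixed $\gamma_0>0$.
\end{definition}

Problem (LQ) satisfies $(H1)$--$(H5)$ at every feasible process. Its data are polynomials, $h'=-I$ and $g_ug_u^T=I$. Holding the linearized mixed constraints at zero leaves the controllable system $\dot x=w$.

We call (LQ) \emph{homogeneous} if all $\ell_i$ and $L_i$ are quadratic forms. Since $u$ determines $x$, we regard $J$ as a continuous function on the cone
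\[
\mathcal U=\{u=(w,v)\in L^2([0,1],\R^n\times\R^r):\ v\ge0\text{ a.e.}\}.
\]
At the zero process of a homogeneous problem, the endpoint constraints are inactive and the first derivatives of the objectives vanish. The first-order KKT conditions therefore hold for every $\lambda\in\R^k_+$ with $|\lambda|=1$, and all other multipliers are zero. The second variation is $2\lambda^TJ$. The critical cone is $\mathcal U\cap L^\infty$ in the necessary condition of \cite{AK}, and $\mathcal U$ in the sufficient one. The two conditions become:
\begin{itemize}
\item[$(iv)$] for each $u\in\mathcal U\cap L^\infty$ there is $\lambda\in\R^k_+$ with $|\lambda|=1$ and $\lambda^TJ(u)\ge0$;
\item[$(iv)'$] for the given $\lambda$, one has $\lambda^TJ(u)>0$ for all $u\in\mathcal U\setminus\{0\}$.
\end{itemize}

\begin{theorem}\label{main}
Let $n$ and $r$ be fixed and sufficiently large, and let $k\ge1$. Among the homogeneous problems {\rm (LQ)} with these dimensions that have integer coefficients and satisfy \eqref{L}, the following assertions hold.

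\noindent$(a)$ The zero process satisfies $(iv)$ if and only if it is a locally weak Pareto solution. This property is $\Pi^0_1$-complete.

\noindent$(b)$ The property that the zero process is a locally strong Pareto solution is $\Sigma^0_1$-complete.

\noindent$(c)$ Condition $(iv)'$ with $\lambda_1=\dots=\lambda_k$ is $\Pi^1_1$-complete.

\noindent$(d)$ If $k\ge2$, the property that the zero process is a locally Pareto solution is $\Pi^1_1$-complete.
\end{theorem}

All the lower bounds come from one functional. Fix a machine and a configuration $Y_0$ with vertex $p_0$ and unit $1$. The state is $x=(a,b,\hat y)\in\R\times\R\times\R^D$. The nonnegative controls are $\mu_0$, the numbers $\mu_e$ for $e\in\mathcal E$, and a vector $\pi\in\R^D$. Put
\[
\alpha=a(1),\qquad\rho=b(1),\qquad y(t)=(\xi(t),c(t))=\hat y(t)+\rho Y_0,\qquad\sigma=\mu_0+\sum_{e}\mu_e.
\]
One should think of $\alpha$ as the speed of the machine, of $\rho$ as its initial unit, and of $\pi$ as a copy of $y$. The control $\mu_0$ allows the machine to wait. With $e$ and $f$ ranging over $\mathcal E$, define
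\begin{align}
E(u)=|\xi(1)|^2+\int_0^1\Big[&(\dot a-\alpha)^2+(\dot b-\rho)^2|Y_0|^2+(\dot a-\sigma)^2+\Big|\dot{\hat y}-\sum_e\mu_eV_e\Big|^2\notag\\
&+|\hat y+\dot bY_0-\pi|^2+\sum_e\mu_e\sum_{i\in O_e}\pi_i+\sum_{e\ne f}\mu_e\mu_f\Big]dt.\label{E}
\end{align}
Every term is nonnegative on $\mathcal U$. Moreover,
\[
\int_0^1(\dot a-\alpha)^2dt=\int_0^1\dot a^2dt-a(1)^2,\qquad
\int_0^1(\dot b-\rho)^2dt=\int_0^1\dot b^2dt-b(1)^2.
\]
Hence $E$ is a homogeneous objective of the type allowed in (LQ), with integer coefficients. If its running cost vanishes at $x=0$ and at an admissible value of the control, we obtain in turn $\dot a=\dot b=0$, $\sigma=0$, $\dot{\hat y}=0$ and $\pi=0$. So $E$ satisfies \eqref{L}.

\begin{lemma}\label{exact}
$(a)$ Suppose that a convergent run from $Y_0$ has length at most $\alpha_0$. Then there is a bounded $u\in\mathcal U$ with $E(u)=0$, $\alpha=\alpha_0$, $\rho=1$ and $y(1)=(0,c^\infty)$.

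\noindent$(b)$ If $u\in\mathcal U$, $E(u)=0$ and $\rho=1$, then $c(1)=c^\infty$ for some convergent run from $Y_0$.
\end{lemma}

\begin{proof}
$(a)$ Take $\dot a=\alpha_0$, $\dot b=1$ and $\pi=y$. Let $y$ traverse the segments of the run one after another, with $\mu_e=\alpha_0$ for the current edge and the other $\mu$'s equal to zero. In the remaining time, keep $y$ constant and take $\mu_0=\alpha_0$.

$(b)$ All terms of \eqref{E} vanish. So $y$ is a $0$-path from $Y_0$ with $\xi(1)=0$, and at a.a. times at most one $\mu_e$ is positive. By Lemma \ref{shadow}, there is an infinite run of finite length with $y(t_j)=Y_j$. Thus $y(t_\infty)=(0,c^\infty)$, where $t_\infty=\lim t_j$. The coordinates of $\xi$ are nonnegative and their sum does not increase, so $\xi=0$ on $[t_\infty,1]$. Each $V_e$ has a nonzero $\xi$-part, and only one edge is used at a time. Hence all $\mu_e$ vanish a.e. on $[t_\infty,1]$, and $c(1)=c^\infty$.
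\end{proof}

For $u\in\mathcal U$ we put $\varepsilon=\sqrt{E(u)}$ and $\Lambda=|\alpha|+2\varepsilon$.

\begin{lemma}\label{approx}
For every $u\in\mathcal U$,
\begin{equation}\label{basic}
\|\sigma\|_2\le\Lambda,\qquad\|y-\pi\|_2\le2\varepsilon,\qquad\alpha\ge-\varepsilon,\qquad|\rho|\le2\Lambda.
\end{equation}
If $\rho>0$, put $\delta=(3M+2)\sqrt{\Lambda\varepsilon}$. Then there is a $\delta$-path $(\tilde\xi,\tilde c)$ from $\rho Y_0$ of length at most $\Lambda$ with $|\tilde\xi(1)|_\infty\le\delta$.
\end{lemma}

\begin{proof}
The first two inequalities follow from \eqref{E} and the triangle inequality. The third follows from $\alpha=\int_0^1\dot a\,dt\ge\int_0^1\sigma\,dt-\varepsilon$. For the fourth, $\xi_{p_0}(0)=\rho$ gives
\[
|\rho|\le|\xi_{p_0}(1)|+\|\dot\xi_{p_0}\|_1\le\varepsilon+(\varepsilon+\Lambda)\le2\Lambda.
\]
If $\varepsilon=0$, then $y$ itself is the required path. Otherwise put $\delta_0=\sqrt{\Lambda\varepsilon}\ge\varepsilon$ and $d_e(t)=\dist(y(t),P_e)$. Since $\pi\ge0$, we have $d_e\le|y-\pi|+\sum_{i\in O_e}\pi_i$. Therefore
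\[
\sum_e\int_0^1\mu_ed_e\,dt\le2\Lambda\varepsilon+\varepsilon^2\le3\delta_0^2.
\]
Let $\tilde\mu_e$ equal $\mu_e$ where $d_e\le\delta_0$, and zero elsewhere. Then $\sum_e\|\mu_e-\tilde\mu_e\|_1\le3\delta_0$. The function $\tilde y(t)=\rho Y_0+\int_0^t\sum_e\tilde\mu_eV_e\,dt'$ satisfies
\[
|\tilde y(t)-y(t)|_\infty\le\varepsilon+3M\delta_0\le(3M+1)\delta_0\qquad\text{for all }t.
\]
So $\tilde y$ has the stated properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Condition \eqref{L} is decidable by Tarski's theorem, which states that the first-order theory of the ordered field of reals is decidable \cite{Tarski}. So the class of problems under consideration is computable. We divide the proof into four steps.

\medskip
\noindent{\it Step 1. Upper bounds.} Put
\[
\gamma=\inf\{\max_iJ_i(u):\ u\in\mathcal U,\ \|u\|_2=1\}.
\]
Small multiples of a bounded $u\in\mathcal U$ are feasible, and bounded controls are dense in $\mathcal U$. By homogeneity, $(iv)$ and local weak Pareto optimality are both equivalent to $\gamma\ge0$, and local strong Pareto optimality is equivalent to $\gamma>0$. For the upper bounds in $(a)$ and $(b)$, it suffices to compute $\gamma$ to any given accuracy.

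Divide $[0,1]$ into $j$ equal intervals. In the running costs, replace $x(t)$ by its value at the left endpoint of the current interval, and let $\gamma_j$ be the resulting infimum. For $\|u\|_2=1$ we have $|x(t)|\le1$, and the replacement changes $x(t)$ by at most $j^{-1/2}$. Hence $|\gamma-\gamma_j|\le Cj^{-1/2}$, where $C$ is computable from the coefficients. The modified objectives and $\|u\|_2^2$ are polynomials in the means of $(u,uu^T)$ over the $j$ intervals. On each interval, the possible means form the convex hull of $\{(u,uu^T):u\in\R^n\times\R^r_+\}$. By Carath\'eodory's theorem, this hull is described by an explicit first-order formula. Tarski's theorem now allows us to compare $\gamma_j$ with any rational number, as required.

Every $u\in\mathcal U$ is the limit of a sequence of rational step functions $u_j\in\mathcal U$ with $\|u_{j+1}-u_j\|_2\le2^{-j}$. If the components of $u$ lie in $[-1,1]$, the same may be required of $u_j$. The relations $u\ne0$, $J_i(u)\le0$, $J_i(u)<0$ and $\sum_iJ_i(u)\le0$ are arithmetical in such a sequence. The failure of $(iv)'$, and the failure of local Pareto optimality, each assert the existence of a sequence with an arithmetical property. This gives the upper bounds in $(c)$ and $(d)$.

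\medskip
In the remaining steps each construction uses one fixed machine, and so has fixed dimensions. Larger $n$ and $r$ are obtained by adding unused controls whose squares are added to every running cost. When a single functional is specified, we take all $k$ objectives equal to it.

\medskip
\noindent{\it Step 2. The lower bound in $(a)$.} Use $\mathcal M_1$ on input $N$. In this step, $C$ denotes constants that depend only on $\mathcal M_1$, and not on $N$.

Suppose that $N\notin\mathcal H$, and let $u\in\mathcal U$ have $\rho>0$. Lemmas \ref{approx} and \ref{shadow} give a run from $\rho Y_0$ with $\nu$ steps. Its unit is constant, so $\nu\rho/2\le\Lambda$. By \eqref{basic}, $\nu+1\le4\Lambda/\rho$. Lemma \ref{shadow}$(c)$ now gives $\rho\le C(\Lambda/\rho)^2\sqrt{\Lambda\varepsilon}$, that is,
\begin{equation}\label{gap}
\rho^6/\Lambda^5\le C\sqrt{E(u)}.
\end{equation}

To construct a reward of this size, add states $\psi_1,\dots,\psi_5$ and put
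\[
E_1=E+\int_0^1\Big[(\dot\psi_1-\dot b+6a)^2+\sum_{i=2}^5(\dot\psi_i-\psi_{i-1})^2\Big]dt.
\]
Since $|Y_0|\ge1$, we have $\|\dot b-\rho\|_2\le\varepsilon$. Also $|a(t)-\alpha t|\le\varepsilon$, and $|\Lambda-\alpha|\le4\varepsilon$ by \eqref{basic}. So $\dot\psi_1$ differs from $\rho-6\Lambda t$ by at most $C\sqrt{E_1}$ in $L^2$. Five integrations give
\begin{equation}\label{chain}
\Big|\psi_5(t)-\frac{t^5(\rho-\Lambda t)}{120}\Big|\le C\sqrt{E_1}\qquad\text{for all }t\in[0,1].
\end{equation}
This estimate holds for every input and every $u\in\mathcal U$. The function $t^5(\rho-\Lambda t)$ is nonpositive if $\rho\le0$, and is at most $\rho^6/\Lambda^5$ if $\rho>0$. By \eqref{gap} and \eqref{chain}, there is a positive integer $C_1$, independent of $N$, such that
\[
N\notin\mathcal H\quad\Longrightarrow\quad\int_0^1\max(\psi_5,0)^2dt\le C_1E_1\quad\text{on }\mathcal U.
\]
Add a control $\pi_0\ge0$ and define
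\[
F_1=C_1E_1+\int_0^1(\pi_0^2-2\pi_0\psi_5)\,dt.
\]
This functional satisfies \eqref{L}, and its integer coefficients are computable from $N$. The minimum of $\pi_0^2-2\pi_0\psi_5$ over $\pi_0\ge0$ is $-\max(\psi_5,0)^2$. Hence $F_1\ge0$ on $\mathcal U$ if $N\notin\mathcal H$.

If $N\in\mathcal H$, Lemma \ref{exact}$(a)$ gives a bounded control with $E_1=0$, $\rho=1$ and $\psi_5=t^5(1-\alpha t)/120$. This function is positive for small $t>0$, so $\pi_0=\max(\psi_5,0)$ makes $F_1<0$. Thus $(iv)$ holds exactly when $N\notin\mathcal H$.

\medskip
\noindent{\it Step 3. The lower bound in $(b)$.} Use $\mathcal M_2$ on input $N$. Put $T_N=T(N+1)$ and
\[
F_2=E+(\alpha-T_N\rho)^2.
\]
If $N\notin\mathcal H$, Lemma \ref{exact}$(a)$ gives a nonzero control with $F_2=0$, and so $\gamma=0$.

From now on, constants may depend on $N$. We have $\Lambda\le T_N|\rho|+3\sqrt{F_2}$. Using \eqref{E} and \eqref{basic} to estimate $\dot a$, $\dot b$, $\sigma$, $\dot{\hat y}$ and $\pi$ in turn, we get
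\begin{equation}\label{norm}
\|u\|_2\le C\big(|\rho|+\sqrt{F_2}\big),\qquad-T_N\rho\le-\alpha+\sqrt{F_2}\le2\sqrt{F_2}.
\end{equation}
These two estimates are valid for any machine.

Let $N\in\mathcal H$, and let $\nu_*$ bound the number of steps of the runs from $Y_0$. If $\rho>0$, every unit in a run from $\rho Y_0$ is at least $2^{-\nu_*}\rho$. Lemmas \ref{approx} and \ref{shadow}$(c)$ give
\[
\rho^2\le C\Lambda\varepsilon\le C\big(\rho+\sqrt{F_2}\big)\sqrt{F_2},
\]
and hence $\rho\le C\sqrt{F_2}$. If $\rho\le0$, the bound $|\rho|\le2\sqrt{F_2}$ follows from \eqref{norm}. In both cases $\|u\|_2^2\le CF_2$. Thus $\gamma>0$ exactly when $N\in\mathcal H$.

\medskip
\noindent{\it Step 4. The lower bounds in $(c)$ and $(d)$.} Fix a $\Pi^1_1$-complete set $S\subset\N$. By Kleene's normal form \cite[Chapter 16]{Rogers}, there is a computable predicate $R$ such that $i\notin S$ if and only if some infinite sequence of natural numbers satisfies $R(i,\omega)$ for all its finite initial segments $\omega$. Number the pairs $(i,\omega)$ computably. Let $\mathcal G$ have an arrow, labeled $(0,0)$, from $(i,\omega)$ to each pair obtained by appending one entry to $\omega$, whenever $R(i,\omega)$ holds. Let $N$ be the number of $(i,\emptyset)$. Then $i\in S$ exactly when $\mathcal G$ has no infinite path from $N$.

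Use $\mathcal M(\mathcal G)$ on input $N$, with $T_N=T(N+1)$, and put
\begin{equation}\label{F3}
F_3=E+(\alpha-T_N\rho)^2+s(1)^2.
\end{equation}
Here $s(1)$ is the coordinate of $c(1)$ that belongs to the register $s$. If there is an infinite path from $N$, Lemmas \ref{machines}$(c)$ and \ref{exact}$(a)$ give a bounded control with $F_3=0$ and $\rho=1$. Conversely, let $F_3(u)=0$ with $u\in\mathcal U\setminus\{0\}$. The estimates \eqref{norm} show that $\rho>0$, and we may rescale to $\rho=1$. Lemma \ref{exact}$(b)$ gives a convergent run with $s^\infty=0$, and hence an infinite path from $N$. So $(iv)'$ holds for $F_3$ exactly when $i\in S$. This proves $(c)$.

For $(d)$, take
\begin{equation}\label{pair}
J_1=F_3-\rho^2,\qquad J_2=\dots=J_k=F_3.
\end{equation}
Since $F_3\ge0$, a control satisfies $J\le0$ and $J\ne0$ exactly when $F_3=0$ and $\rho\ne0$. By homogeneity, the zero process is a locally Pareto solution exactly when $i\in S$. The theorem is proved.
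\end{proof}

\begin{remark}
For $k=1$, condition \eqref{L} is necessary for $\gamma>0$, as one sees from constant controls supported on a short interval. It is therefore the natural candidate to replace $(v)'$. If $\lambda^TL_{uu}$ is positive definite on all of $\R^m$, then $\lambda^TJ$ is the square of an equivalent norm on $L^2$ plus a sequentially weakly continuous form. The usual weak compactness argument then shows that $(iv)'$ is equivalent to quadratic growth of $\lambda^TJ$ on $\mathcal U$. Under \eqref{L} alone, assertions $(b)$ and $(c)$ show that the first property cannot even be computably reduced to the second.
\end{remark}

Condition $(v)'$ in \cite{AK} involves only the objective. The following example shows that it does not help once the dynamics may be nonlinear.

\begin{example}
Start from a homogeneous problem (LQ) with control $u$. Add a free control $w_{n+1}$ and a state with
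\[
\dot x_{n+1}=w_{n+1}-K|u|^2,\qquad x_{n+1}(0)=0,\qquad x_{n+1}(1)\ge-2.
\]
Add to each objective the term
\[
x_{n+1}(1)+\int_0^1\big(K|u|^2-w_{n+1}+w_{n+1}^2\big)dt,
\]
which equals $\|w_{n+1}\|_2^2$ along trajectories. Hypotheses $(H1)$--$(H5)$ still hold at the zero process, and $(v)'$ holds for a large integer $K$. In the sign convention of \cite{AK}, the new adjoint variable is the constant $-\sum_i\lambda_i$. The terms with $K$ cancel in the second variation, which becomes
\[
2\lambda^TJ(u)+2\Big(\sum_i\lambda_i\Big)\|w_{n+1}\|_2^2.
\]
None of the properties in Theorem \ref{main} is changed. So the four lower bounds also hold under $(v)'$, if one state equation is allowed to be quadratic.

In particular, take $n=r=k=1$ and $J=\int_0^1(x^2+v^2)\,dt$. This problem satisfies $(iv)'$, while the controls $w=\cos jt$, $v=0$ show that $\gamma=0$. The modified problem satisfies $(iv)'$ and $(v)'$, but its zero process is not a locally strong Pareto solution. Thus Theorem 3.2 of the cited version of \cite{AK} needs a correction for nonlinear dynamics: its Legendre condition must take $\varphi_{uu}$ into account.
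\end{example}

\section{Application to Pareto fronts}

The \emph{Pareto front} of a problem is the set of values $J(\bar x,\bar u)$ of the feasible processes for which no feasible process has $\Delta J\le0$ and $\Delta J\ne0$. It describes the available trade-offs between the objectives. For finite-dimensional problems with polynomial data it is semialgebraic. We now show how different the situation is for (LQ). A set is \emph{analytic} if it is a continuous image of a Borel subset of a complete separable metric space.

\begin{theorem}\label{front}
For $k=2$ and suitable fixed $n$ and $r$, the following assertions hold. All the problems in them satisfy \eqref{L}.

\noindent$(a)$ For every analytic set $\mathcal A\subset[0,1]$ there is a problem {\rm (LQ)} whose Pareto front is
\[
\{(\chi,-\chi):\ \chi\in\mathcal A\}.
\]
The problem depends on $\mathcal A$ only through one real parameter in the terminal costs.

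\noindent$(b)$ There is a problem {\rm (LQ)} with integer coefficients whose Pareto front is not a Borel set.

\noindent$(c)$ There is a family of homogeneous problems {\rm (LQ)}, with coefficients polynomial in $\vartheta\in\R$, such that the set of $\vartheta$ for which the zero process is a locally Pareto solution is not Borel. There is also such a family for condition $(iv)'$.
\end{theorem}

\begin{proof}
{\it Step 1. A universal transition system.} A \emph{tree} is a set of finite words over the alphabet $\{0,1\}\times\N$ that is closed under taking initial segments. A \emph{branch} is an infinite word all of whose finite initial segments belong to the tree. We use two classical facts \cite[Sections 25 and 27]{Kechris}. Every analytic set of binary sequences is the set of first components of the branches of some tree. The set of trees that have a branch is not Borel in the product topology.

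Enumerate the finite words computably as $\omega_1,\omega_2,\dots$. To a tree $\mathcal T$ associate the binary sequence $\beta^{\mathcal T}$ given by
\[
\beta^{\mathcal T}_{3i-2}=0,\qquad\beta^{\mathcal T}_{3i-1}=1,\qquad\beta^{\mathcal T}_{3i}=1\iff\omega_i\in\mathcal T.
\]
The number $\vartheta(\mathcal T)=[\beta^{\mathcal T}]$ depends continuously on $\mathcal T$ and has only one binary expansion.

The nodes of $\mathcal G$ are the pairs $(\omega,\beta')$, where $\omega$ is a word and $\beta'$ is a binary word of the same length. We number them computably, giving the empty pair the number $0$. An arrow appends one letter to each word. Its label consists of the first component of the letter appended to $\omega$ and the letter appended to $\beta'$. The arrow is present if the new pair satisfies the following condition: $\beta'_{3i}=1$ whenever $\omega_i$ is an initial segment of $\omega$ and $3i$ does not exceed the length of $\beta'$.

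Let $\mathcal B$ be the set of pairs $([\beta],[\beta'])$ obtained from the labels of the infinite paths from $0$. The paths with $\beta'=\beta^{\mathcal T}$ correspond exactly to the branches of $\mathcal T$. Given $\mathcal A$, choose a tree that represents the analytic set $\{\beta:[\beta]\in\mathcal A\}$. For $\vartheta=\vartheta(\mathcal T)$ we get
\begin{equation}\label{section}
\mathcal A=\{\chi:\ (\chi,\vartheta)\in\mathcal B\}.
\end{equation}
Let $\mathcal A_0$ be the projection of $\mathcal B$ on the second coordinate. A tree $\mathcal T$ has a branch exactly when $\vartheta(\mathcal T)\in\mathcal A_0$. So $\mathcal A_0$ is not Borel.

\medskip
\noindent{\it Step 2. Proof of $(a)$.} Use $\mathcal M(\mathcal G)$ on input $0$, so that all coordinates of $Y_0$ are $0$ or $1$. For each register and each sign, add to the graph a disjoint directed triangle without halving edges, in which one edge changes that register by $\pm1$ and the others do nothing. These triangles are not reachable from $p_0$, so the runs from $Y_0$ are unchanged. Put
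\[
F=E+(\rho-1)^2+s(1)^2+(\zeta'(1)-\vartheta)^2,\qquad J_1=F+\zeta(1),\qquad J_2=F-\zeta(1).
\]
By Lemmas \ref{machines}$(c)$ and \ref{exact} and by \eqref{section}, the values of $\zeta(1)$ at the bounded zeros of $F$ form exactly the set $\mathcal A$. These zeros are feasible, because every coordinate of $x(1)=(\alpha,1,y(1)-Y_0)$ is at least $-1$. They minimize $J_1+J_2=2F$, so their values belong to the Pareto front.

It remains to show that a feasible process with $F>0$ is not Pareto optimal. Let $\chi\ge-2$ be its value of $\zeta(1)$. Let $y^*$ be obtained from $Y_0$ by setting $\xi=0$, $s=0$, $\zeta=\chi$ and $\zeta'=\vartheta$. The vectors $V_e$ of the triangle through $p_0$ add up to $(-\frac12\mathbf e_{p_0},0)$. Those of an added triangle add up to plus or minus the basis vector of its register. Hence
\[
y^*-Y_0=\sum_e\tau_eV_e\qquad\text{for some }\tau_e\ge0.
\]
Let $\tau=\sum_e\tau_e$, choose $\alpha>\tau$, and take $\dot a=\alpha$ and $\dot b=1$. On $[0,1-\tau/\alpha]$, put $\mu_0=\alpha$ and $\pi=y=Y_0$. In the remaining time, put $\mu_0=0$ and $\pi=0$, and use the edges one after another, with $\mu_e=\alpha$ and $\dot y=\alpha V_e$ for a time $\tau_e/\alpha$. This process is feasible and ends at $y^*$. The function $y$ is bounded uniformly in $\alpha$, and
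\[
F=\int_{1-\tau/\alpha}^1|y(t)|^2dt\to0\qquad\text{as }\alpha\to\infty.
\]
Since $\zeta(1)=\chi$, for large $\alpha$ it strictly improves both objectives of the given process.

\medskip
\noindent{\it Step 3. Proof of $(b)$ and $(c)$.} Take $F=E+(\rho-1)^2+s(1)^2$ and $J_{1,2}=F\pm\zeta'(1)$. All coefficients are integers. The argument of Step 2, with $\zeta=0$ and $\zeta'=\chi$ in $y^*$, shows that the Pareto front is $\{(\chi,-\chi):\chi\in\mathcal A_0\}$. This proves $(b)$.

For $(c)$, take the functional \eqref{F3} for the present machine with $N=0$, and add $(\zeta'(1)-\vartheta\rho)^2$ to it. As in Step 4 of the proof of Theorem \ref{main}, the sum vanishes at some nonzero control exactly when $\vartheta\in\mathcal A_0$. If both objectives equal this sum, then $(iv)'$ holds exactly when $\vartheta\notin\mathcal A_0$, whatever the weights. If the sum replaces $F_3$ in \eqref{pair}, then the zero process is a locally Pareto solution exactly when $\vartheta\notin\mathcal A_0$. The proof is complete.
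\end{proof}

\begin{remark}
In any problem (LQ), the feasible controls form a Borel subset of $L^2$ on which $J$ is continuous. The values of $J$ at the minimizers of $J_1+J_2$ therefore form an analytic set. So, for fronts that consist of such values, the class of sets in Theorem \ref{front}$(a)$ cannot be enlarged.
\end{remark}

By assertion $(c)$, no condition that is Borel in the coefficients can be both necessary and sufficient for local Pareto optimality under $(H1)$--$(H5)$ and \eqref{L}. This applies to conditions of every order, and to countable unions and intersections of them.

\end{document}
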